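# Uniformly Lipschitz Splitting over Convex Cones Characterizes ℓ₁ and Hilbert Space among Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving the Fenchel dual of a convex problem with several constraint sets amounts to splitting a vector over the normal cones of the sets. We ask when such a splitting can be made Lipschitz. Let $E$ be a separable or reflexive Banach space. We show that all pairs of closed convex cones with sum $E$ have Lipschitz splittings, with a constant depending only on their open mapping constant, if and only if $E$ is isomorphic to a Hilbert space or to $\ell_1$. Consequently, among reflexive spaces isomorphic to their squares, the interior form of the dual attainment condition guarantees a Lipschitz choice of dual solutions exactly in the isomorphs of Hilbert spaces. We also give a negative answer to the Lipschitz decomposition problem for ordered Banach spaces.

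**Key Words.** Fenchel duality, convex cones, convex processes, Lipschitz selections, type and cotype.

## 1. Introduction

Let $C_1,\dots,C_m$ be closed convex sets in a real Banach space $X$, with nonempty intersection $C$, and let $f$ be a proper, convex, lower semicontinuous function. Write $\iota_S^*$ for the support function of a set $S$ and $N_S$ for its normal cone. Deutsch, Li, and Swetits (Ref. 1) studied the problems

$$\text{(OP1)}\quad \inf_{x\in C} f(x),$$

$$\text{(OP3)}\quad \sup_{y_1,\dots,y_m\in X^*}\Big[\inf_{x\in X}\Big(\Big\langle x,\sum_{i=1}^m y_i\Big\rangle+f(x)\Big)-\sum_{i=1}^m\iota_{C_i}^*(y_i)\Big].$$

Their conjecture on dual attainment was settled by Bauschke as follows.

**Theorem 1.1.** See Ref. 2, Theorem 2.1. Let $X$ be a Hilbert space, let $C$ meet $\operatorname{int}(\operatorname{dom}f)$, and let $0\in\operatorname{int}(\operatorname{dom}f^*)$. The two problems then have the same value, (OP1) has a solution $\bar x$, and solvability of (OP3) is equivalent to

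$$0\in\partial f(\bar x)+\sum_{i=1}^m N_{C_i}(\bar x).\tag{1}$$

After existence, the next question is stability. Suppose that $0$ is an interior point of the set in (1). Then (OP3) remains solvable when $f$ is replaced by $f-v$, for small $v\in X^*$. Can its solution be chosen as a Lipschitz function of $v$, and does the Hilbert structure matter?

The basic case is that of cones $C_i$ whose polars $K_i$ add up to $E:=X^*$, with $f=\frac12\|\cdot\|^2$. The dual objective for $f-v$ equals $-\frac12\|v-\sum y_i\|^2$ on $K_1\times\dots\times K_m$ and $-\infty$ elsewhere. Its set of maximizers is therefore

$$\Sigma(v):=\Big\{y\in K_1\times\dots\times K_m:\ \sum y_i=v\Big\}.\tag{2}$$

For closed convex cones $K_i$ with sum $E$, in any Banach space $E$, we call a selection of $\Sigma$ a *splitting*. The space $E^m$ carries the norm $(\sum\|y_i\|^2)^{1/2}$.

More generally, a *process* will mean a multifunction $F$ between Banach spaces whose graph is a closed convex cone and whose values are all nonempty. By Robinson's open mapping theorem (Ref. 3),

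$$\|F\|:=\sup_{\|x\|\le1}\operatorname{dist}(0,F(x))<+\infty .$$

We call $\|\Sigma\|$ the *open mapping constant* of the cones.

Continuous splittings always exist, by work of de Jeu and Messerschmidt (Ref. 4). General selection theorems give Lipschitz behavior at one point (Ref. 5) or at the points of a dense set (Ref. 6). Whether Lipschitz splittings always exist when $m=2$ and $K_2=-K_1$ is the Lipschitz decomposition problem, posed in Ref. 7.

The closest classification results are linear. Lindenstrauss and Tzafriri (Ref. 8) characterized the isomorphs of Hilbert spaces by the complementation of all closed subspaces. That is a lifting property for all quotients of the space, whereas a splitting involves only the space itself. Castillo and Plichko (Ref. 9) considered spaces in which operators from finite-dimensional subspaces into the space extend with a uniform bound. They showed that such a space is either an $\mathcal L_\infty$-space or has type $2-\varepsilon$ and cotype $2+\varepsilon$ for all $\varepsilon>0$. Our division into two cases is dual to theirs. With cones in place of subspaces, we reach type 2 and cotype 2, and hence Hilbert space.

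## 2. New Results

The main result is the following classification.

**Theorem 2.1.** Suppose that the real Banach space $E$ is separable, or that it has no complemented subspace isomorphic to $\ell_1$ (as is the case if $E$ is reflexive). Then the following are equivalent:

(i) For every $\kappa$, there is $\Lambda(\kappa)$ such that any two closed convex cones with sum $E$ and open mapping constant at most $\kappa$ have a $\Lambda(\kappa)$-Lipschitz splitting.

(ii) Any two closed convex cones in $E\times E$ with sum $E\times E$ have a Lipschitz splitting.

(iii) Every process from $E$ to $E$ has a Lipschitz selection.

(iv) $E$ is isomorphic to a Hilbert space or to $\ell_1$.

By (ii), the uniformity in (i) can be dropped when $E$ is isomorphic to its square. The substance of the theorem is the necessity of (iv).

Below, $G=(g_1,\dots,g_n)$ is a standard Gaussian vector and $\|\xi\|_2:=(\mathbb E\|\xi\|^2)^{1/2}$. We write $|\cdot|$ for the Euclidean norm, $B^n$ for its unit ball, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. A space is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly. We use the following known facts.

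**(F1)** See Ref. 10. Every infinite-dimensional Banach space contains 2-isomorphic copies of all $\ell_2^n$. If it is not B-convex, then each of its closed finite-codimensional subspaces contains 2-isomorphic copies of all $\ell_1^n$.

**(F2)** See Refs. 10–11 (Pisier's K-convexity theorem and its consequences). Let $E$ be infinite-dimensional and B-convex. Then $E^*$ has finite cotype, and there is $d$ with two properties:

- For every $n$, there are operators $J:\ell_2^n\to E$ and $P:E\to\ell_2^n$ with $PJ=I$, $\|J\|\le1$, and $\|P\|\le d$.
- For all $x_1,\dots,x_n\in E$, there are $x_i^*\in E^*$ with $\|\sum g_ix_i^*\|_2\le1$ and $\|\sum g_ix_i\|_2\le d\sum\langle x_i,x_i^*\rangle$.

**(F3)** See Ref. 12 (Kwapień). If $\|\sum g_ix_i\|_2$ and $(\sum\|x_i\|^2)^{1/2}$ are uniformly equivalent in a Banach space, then it is isomorphic to a Hilbert space.

**(F4)** See Ref. 12 (Pietsch). The 2-summing norm of $u:\ell_2^n\to E$ satisfies
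$$\Big(\sum\|ue_i\|^2\Big)^{1/2}\le\pi_2(u)=\min\{\|T\|\,\|S\|_{HS}:\ u=TS,\ S:\ell_2^n\to\ell_2^n\}.$$

**(F5)** See Ref. 13 (Caffarelli). A probability measure on $\mathbb R^n$ with a positive log-concave density relative to the law of $G$ is the law of $\nabla\varphi(G)$, where $\varphi$ is convex and $\nabla\varphi$ is 1-Lipschitz.

**(F6)** See Ref. 14 (Maurey and Pisier). If $\Theta$ is a Lipschitz map from $\mathbb R^n$ to a finite-dimensional normed space and $G'$ is an independent copy of $G$, then
$$\mathbb E\|\Theta(G)-\mathbb E\Theta(G)\|\le(\pi/2)\,\mathbb E\|D\Theta(G)G'\|.$$

**(F7)** See Ref. 15, Sections 2.a, 2.e, and 2.f. If $E^*$ is infinite-dimensional and injective, then it contains $c_0$, and hence $E$ has a complemented copy of $\ell_1$. Every infinite-dimensional complemented subspace of $\ell_1$ is isomorphic to $\ell_1$.

**(F8)** See Ref. 16, Corollary 3.2. A bounded linear surjection onto a separable Banach space that has a Lipschitz right inverse also has a bounded linear one.

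The key step is the next lemma. It is a substitute, in spaces without lattice structure, for cutting a function into a bounded part and a small tail. The idea of applying (F5) to the conditional laws of a Gaussian vector comes from the work of Hua, Song, and Tudose on Talagrand's convexity problem (Ref. 17); no result of that work is needed here.

**Lemma 2.1.** Suppose that $Z$ is a Banach space of finite cotype and that $\varepsilon>0$. Then there is $M$ with the following property. For every $n$ and every linear $u:\mathbb R^n\to Z$ with $\mathbb E\|uG\|\le1$, there are a symmetric matrix $S$ and a symmetric convex body $W\subset\mathbb R^n$ such that

$$u^*(B_{Z^*})\subset S(B^n)+W,\qquad \|S\|_{HS}\le M,\qquad \|\iota_W^*(G)\|_2\le\varepsilon .$$

**Proof.** Finite cotype provides numbers $\delta_k\to0$ such that, with independent random signs,

$$\frac1k\sum_{j=1}^k\|z_j\|\le\delta_k\,\mathbb E\Big\|\sum_{j=1}^k\pm z_j\Big\|\qquad\text{for all }z_j\in Z.\tag{3}$$

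A centered Gaussian vector $\tilde G$ with covariance at most $a^2I$ satisfies

$$\mathbb E\|u\tilde G\|\le a.\tag{4}$$

To see this, complete $\tilde G$ to a copy of $aG$ by adding an independent Gaussian vector, and use Jensen's inequality. We proceed in four steps.

*Step 1. Random Contractions.* Let $c$ be a random symmetric matrix, independent of $G$, with $0\le c\le I$ and $\bar c:=\mathbb Ec\le\eta I$. We claim that

$$\mathbb E\|ucG\|\le\delta_k+k\eta\qquad\text{for every }k.\tag{5}$$

Take independent copies $(c_j,G_j)$ of $(c,G)$, and put

$$b_0:=I,\qquad b_j:=b_{j-1}(I-c_j),\qquad a_j:=b_{j-1}c_j .$$

Since $c_j^2+(I-c_j)^2\le I$, we have $a_ja_j^T+b_jb_j^T\le b_{j-1}b_{j-1}^T$. Hence $\sum_{j\le k}a_ja_j^T\le I$. Conditioning on the $c_j$ and using (4), we get $\mathbb E\|\sum_{j\le k}ua_jG_j\|\le1$.

The signs of the $G_j$ may be changed independently, so (3) yields $j\le k$ with $\mathbb E\|ua_jG_j\|\le\delta_k$. Averaging over $c_1,\dots,c_{j-1}$ inside the norm gives

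$$\mathbb E\|u(I-\bar c)^{j-1}cG\|\le\delta_k.$$

The matrix $[I-(I-\bar c)^{j-1}]c$ has norm at most $k\eta$. Thus (5) follows from (4).

*Step 2. Conditional Means.* By a *label* we mean a finite-valued random variable $\omega$, coupled with $G$, such that each function $g\mapsto\mathbb P(\omega=t\mid G=g)$ is positive and log-concave. For a label, put

$$\zeta:=\mathbb E[G\mid\omega],\qquad \Gamma:=\mathbb E\,\zeta\zeta^T.$$

We claim that there is $M_1$, depending only on $Z$ and $\varepsilon$, with

$$\mathbb E\|u\zeta\|\le\varepsilon+M_1\|\Gamma\|.\tag{6}$$

Apply (F5) to the law of $G$ given $\omega=t$, obtaining $\varphi_t$. Let $G'$ be standard Gaussian and independent of $\omega$. Then $\nabla\varphi_\omega(G')$ is standard Gaussian, and its conditional mean given $\omega$ is $\zeta$.

Put $c:=I-\nabla^2\varphi_\omega(G')$, so that $0\le c\le I$ almost surely. Apply the Gaussian Poincaré inequality to $\langle\theta,\nabla\varphi_\omega(G')\rangle$, conditionally on $\omega$. For each $\theta\in\mathbb R^n$, this gives

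$$|\theta|^2-\langle\theta,\Gamma\theta\rangle\le\mathbb E|(I-c)\theta|^2\le|\theta|^2-\langle\theta,\bar c\,\theta\rangle .$$

Hence $\bar c\le\Gamma$. Now (F6), applied conditionally on $\omega$, and (5) give

$$\mathbb E\big\|u\big(G'+\zeta-\nabla\varphi_\omega(G')\big)\big\|\le r:=(\pi/2)(\delta_k+k\|\Gamma\|).$$

Therefore,

$$\mathbb E\|z+uG'+u\zeta\|\le\mathbb E\|z+uG'\|+r\qquad\text{for every }z\in Z.$$

Let $\zeta_1,\dots,\zeta_l$ be copies of $\zeta$, independent of each other and of $G'$. Jensen's inequality and $l$ applications of the last estimate show that

$$\mathbb E\Big\|\sum_{j\le l}u\zeta_j\Big\|\le\mathbb E\Big\|uG'+\sum_{j\le l}u\zeta_j\Big\|\le1+lr.$$

The $\zeta_j$ are centered, so inserting random signs costs a factor of at most 2. By (3), $\mathbb E\|u\zeta\|\le2\delta_l(1+lr)$. Choosing first $l$ and then $k$ large proves (6).

*Step 3. One Euclidean Structure for All Labels.* Choosing between two labels by an independent coin toss, and recording the toss, produces another label. Thus the pairs $(\mathbb E\|u\zeta\|,\Gamma)$ form a convex set. Also, $\|\Gamma\|$ is the maximum of $\operatorname{tr}(\rho\Gamma)$ over the compact convex set of positive semidefinite matrices $\rho$ of trace 1.

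By (6) and the minimax theorem, there is one such $\rho$ for which, with $S_0:=\rho^{1/2}$,

$$\mathbb E\|u\zeta\|\le\varepsilon+M_1\mathbb E|S_0\zeta|^2\qquad\text{for every label}.$$

We have $\mathbb E|S_0\zeta|^4\le\mathbb E|S_0G|^4\le3$, and $s^2\le bs+s^4/b^2$ for $s\ge0$ and $b>0$. Choose $b$ with $3M_1/b^2\le\varepsilon$, and put $M:=M_1b$. Then

$$\mathbb E\|u\zeta\|\le2\varepsilon+M\,\mathbb E|S_0\zeta|\qquad\text{for every label}.\tag{7}$$

*Step 4. Construction of $W$.* Let $\mathcal T$ be a finite $\varepsilon n^{-1/2}$-net in $u^*(B_{Z^*})$. Choose $\beta>0$ with $\log|\mathcal T|\le\beta\varepsilon$. Among all families $(h_t)_{t\in\mathcal T}$ in $MB^n$, take one that minimizes

$$\Psi(h):=\beta^{-1}\,\mathbb E\log\sum_{t\in\mathcal T}\exp\big(\beta\langle t-S_0h_t,G\rangle\big).$$

Put $v_t:=t-S_0h_t$, and define $\omega$ by

$$\mathbb P(\omega=t\mid G=g)=e^{\beta\langle v_t,g\rangle}\Big/\sum_{t'\in\mathcal T}e^{\beta\langle v_{t'},g\rangle}.$$

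These functions are log-concave, so $\omega$ is a label. The gradient of $\Psi$ with respect to $h_t$ is $-S_0\mathbb E[G1_{\omega=t}]$. Minimality therefore implies that $\langle h_\omega,S_0\zeta\rangle=M|S_0\zeta|$.

The difference $\Psi(h)-\mathbb E\langle v_\omega,G\rangle$ is $\beta^{-1}$ times the conditional entropy of $\omega$ given $G$, so it is at most $\varepsilon$. Using (7), we obtain

$$\mathbb E\max_t\langle v_t,G\rangle\le\Psi(h)\le\varepsilon+\mathbb E\langle v_\omega,\zeta\rangle\le\varepsilon+\mathbb E\|u\zeta\|-M\,\mathbb E|S_0\zeta|\le3\varepsilon .$$

Set

$$S:=MS_0,\qquad W_0:=\operatorname{conv}\{v_t\}+\varepsilon n^{-1/2}B^n,\qquad W:=\tfrac12(W_0-W_0).$$

The symmetric set $u^*(B_{Z^*})$ lies in $S(B^n)+W_0$, and hence in $S(B^n)+W$. Moreover, $\mathbb E\iota_W^*(G)\le4\varepsilon$. The Lipschitz constant of $\iota^*_W$ is $\max_{w\in W}|w|\le\sqrt{\pi/2}\;\mathbb E\iota_W^*(G)$, so the Poincaré inequality gives $\|\iota_W^*(G)\|_2\le8\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ finishes the proof. □

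**Proof of Theorem 2.1.** The argument has five parts.

**Part 1. Sufficiency of (iv).** We show that a process $F$ has a Lipschitz selection vanishing at $0$ if its domain is $\ell_1$, or if it acts between Hilbert spaces. Put $\kappa:=\|F\|$. If $\kappa=0$, then the zero map is a selection, so let $\kappa>0$.

If the domain is $\ell_1$, choose $y_i^\pm\in F(\pm e_i)$ of norm at most $2\kappa$. Then $x\mapsto\sum(x_i^+y_i^++x_i^-y_i^-)$ is a $2\kappa$-Lipschitz selection.

In the Hilbert case, the usual minimax proof of Kirszbraun's theorem (compare Ref. 18) needs only a small change. By Zorn's lemma, it suffices to extend a $\kappa$-Lipschitz partial selection $s$, with $s(0)=0$, to one more point $x$. By weak compactness, it suffices to treat finitely many points $x_i$ of its domain. Write $y_i:=s(x_i)$ and

$$q_i(y):=\|y-y_i\|^2-\kappa^2\|x-x_i\|^2 .$$

For convex weights $\theta_i$, put $\hat x:=\sum\theta_ix_i$ and $\hat y:=\sum\theta_iy_i\in F(\hat x)$. Then

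$$\sum_i\theta_iq_i(y)=\|y-\hat y\|^2-\kappa^2\|x-\hat x\|^2+\tfrac12\sum_{i,j}\theta_i\theta_j\big(\|y_i-y_j\|^2-\kappa^2\|x_i-x_j\|^2\big).$$

This is nonpositive at $y=\hat y+w\in F(x)$, where $w$ is the element of least norm in $F(x-\hat x)$. These points $y$ stay in a fixed ball as the weights vary. The minimax theorem thus gives $y\in F(x)$ with all $q_i(y)\le0$, as required.

Applying these two cases to $\Sigma$, in $E$ and in $E\times E$, shows that (iv) implies (i) and (ii). Applying (ii) to the graph of a process and to $\{0\}\times E$ yields (iii).

From now on, $E$ is infinite-dimensional and satisfies (i) or (iii). We must prove (iv).

**Part 2. Uniform Finite-Dimensional Estimates.** Say that a process has *finite rank* if it is constant on the cosets of a closed finite-codimensional subspace. For finite-dimensional $Y$, let $\lambda(X,Y)$ be the infimum of all $L$ such that every finite-rank process $F$ from $X$ to $Y$ has an $L\|F\|$-Lipschitz selection. Such a selection $s$ may be assumed to vanish at $0$: replace it by a pointwise cluster point of $s(r\,\cdot)/r$ as $r\to\infty$.

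We prove three assertions.

(a) $\sup_n\lambda(E,\ell_2^n)<\infty$.

(b) If $E$ is not B-convex, then $\sup_n\lambda(E,\ell_1^n)<\infty$.

(c) If $E$ is B-convex, then there is a closed finite-codimensional subspace $E_1$ such that $\lambda(\ell_2^n,Y)$ is bounded over all $n$ and all finite-dimensional $Y\subset E_1$.

*Assume (iii).* We claim that $\lambda(E,Y)$ is bounded over the finite-dimensional subspaces $Y$ of some closed finite-codimensional subspace $E_1$.

If not, we can choose inductively finite-dimensional $Y_j\subset E$ and processes $F_j$ from $E$ to $Y_j$ with $\|F_j\|=2^{-j}$ and with no $j$-Lipschitz selection. We place all later subspaces in the common kernel of a finite 2-norming set of functionals for $Y_1+\dots+Y_j$. The coordinate projections $P_j$ on the closed span $Y_\infty$ of the $Y_j$ then have norm at most 4. Since $\sum\|F_j\|<\infty$,

$$F(x):=\{y\in Y_\infty:\ P_jy\in F_j(x)\text{ for all }j\}$$

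has nonempty values and is a process. If $s$ is a Lipschitz selection of $F$, then $P_js$ contradicts the choice of $F_j$ for large $j$. This proves the claim.

Assertions (a) and (b) now follow from (F1). For (c), take $J,P$ from (F2), select from $F\circ P$, and compose the selection with $J$.

*Assume (i).* Let $F$ be a process from $E$ to a finite-dimensional subspace $Y\subset E$, with $\|F\|\le1$. Suppose that a closed subspace $N$, a finite-dimensional subspace $X_0$, and a number $R$ satisfy the following conditions:

- $Y\subset N$, and $F$ is constant on the cosets of $N$.
- Every $x\in E$ is congruent modulo $N$ to some $x_0\in X_0$ with $\|x_0\|\le R\|x\|$.
- $\|y\|\le3\|x_0+y\|$ for all $x_0\in X_0$ and $y\in Y$.

The closed convex cones

$$K_1:=\{x_0+y:\ x_0\in X_0,\ y\in F(x_0)\},\qquad K_2:=N$$

have sum $E$ and open mapping constant at most $4R+1$. Write the first component of the splitting given by (i) as $x_0(x)+y(x)$. Since $x-x_0(x)\in N$, we have $y(x)\in F(x)$. Thus $F$ has a $3\Lambda(4R+1)$-Lipschitz selection. It remains to arrange the three conditions.

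For (a) and (b), the given finite-rank process supplies $N$. Lifting a fine finite net of the unit ball of $E/N$ gives $X_0$, with $R=2$. By (F1), we can place a 2-isomorphic copy $Y$ of the target inside $N$ and inside the common kernel of a finite 2-norming set for $X_0$. Then $\|x_0\|\le2\|x_0+y\|$, which gives the third condition.

For (c), take $E_1=E$, and let $Y$ and $n$ be given. Take $J,P$ from (F2) in a sufficiently large dimension $n'$. There is an $n$-dimensional subspace $H\subset\ell_2^{n'}$, orthogonal to $P(Y)$, such that $J(H)$ is annihilated by a finite 2-norming set for $Y$. Let $P'$ be $P$ followed by the orthogonal projection onto $H$. If $F$ is a process from $H$ to $Y$, then the three conditions hold for a multiple of $F\circ P'$, with $N=\ker P'$, $X_0=J(H)$, and $R=d$. Composing its selection with $J$ proves (c).

**Part 3. The B-Convex Case: Type 2.** By (a), there is $L$ such that every finite-rank process of norm at most $\sqrt2$ from $E$ to a Euclidean space has an $L$-Lipschitz selection vanishing at $0$. Let $M$ be given by Lemma 2.1 for $Z=E^*$ and $\varepsilon=1/(2dL)$.

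Fix $x_1,\dots,x_n\in E$, and put $\xi:=\sum g_ix_i$. Choose $x_i^*$ as in (F2), and apply the lemma to the operator $ue_i:=x_i^*$. With $Ux:=(\langle x,x_i^*\rangle)_i$, we obtain $U(B_E)\subset S(B^n)+W$. Hence

$$F(x):=\{(h,\tau)\in\mathbb R^n\times[0,\infty):\ Ux-Sh\in\tau W\}$$

is a finite-rank process of norm at most $\sqrt2$. Let $(h,\tau)$ be an $L$-Lipschitz selection vanishing at $0$. Then $\tau(x)\le L\|x\|$, and so

$$d^{-1}\|\xi\|_2\le\mathbb E\langle U\xi,G\rangle\le\mathbb E\langle Sh(\xi),G\rangle+L\,\mathbb E\big[\|\xi\|\,\iota_W^*(G)\big].$$

The last term is at most $L\varepsilon\|\xi\|_2=\|\xi\|_2/(2d)$. The partial derivative of $h(\xi)$ with respect to $g_i$ has norm at most $L\|x_i\|$. Gaussian integration by parts therefore gives

$$\mathbb E\langle Sh(\xi),G\rangle\le L\sum_i\|x_i\|\,|Se_i|\le LM\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

Consequently,

$$\Big\|\sum g_ix_i\Big\|_2\le2dLM\Big(\sum\|x_i\|^2\Big)^{1/2}.\tag{8}$$

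**Part 4. The B-Convex Case: Cotype 2.** For finite-dimensional $Y\subset E_1$, the space $Y\times\mathbb R$ with the maximum norm embeds in $E_1$ with distortion at most 4; use a unit vector at distance 1 from $Y$. By (c), there is thus $L\ge1$ with $\lambda(\ell_2^n,Y\times\mathbb R)<L$ for all such $Y$ and all $n$. Put $\delta:=1/(2L)$.

Let $y_1,\dots,y_n\in E_1$ be linearly independent, with span $Y$ and with $\|\sum g_iy_i\|_2=1$. Define $u:\ell_2^n\to Y$ by $ue_i=y_i$. By (F4),

$$u=TS,\qquad\|S\|_{HS}=1,\qquad\|T\|=\pi_2(u).$$

Both $S$ and $T:\ell_2^n\to Y$ are invertible. Put $D:=T^*(B_{Y^*})$, so that $\iota_D^*(w)=\|Tw\|$, and define

$$F(x):=\{(\delta Tw,\tau):\ |w|\le\tau,\ x-w\in\tau\delta D\},\qquad x\in\ell_2^n .$$

For $|x|\le1$, let $v$ be the nearest point to $x$ in $\delta D$, and let $w:=x-v$. Then $|v|,|w|\le1$, and

$$\delta\|Tw\|=\iota^*_{\delta D}(w)=\langle w,v\rangle\le1.$$

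Thus $F$ is a process with $\|F\|\le1$. Let $(\delta Tw(\cdot),\tau(\cdot))$ be an $L$-Lipschitz selection vanishing at $0$, and consider the matrix

$$A:=\mathbb E\big[w(SG)\,G^T\big].$$

It has three properties. First, Bessel's inequality gives $\|A\|_{HS}\le\|\tau(SG)\|_2\le L$. Second,

$$1-\langle A,S\rangle_{HS}=\mathbb E\langle SG-w(SG),SG\rangle\le\delta\,\mathbb E\big[\tau(SG)\|uG\|\big]\le\delta L=\tfrac12 .$$

Third, integration by parts gives $A=\mathbb E[w'(SG)]\,S$, where the derivative $w'$ satisfies $\|Tw'\|\le L/\delta$ almost everywhere. By (F4), $\pi_2(TA)\le2L^2$.

With $\theta:=1/(2L^2)$, the first two properties yield

$$\|S-\theta A\|_{HS}^2\le1-\theta+\theta^2L^2=1-\theta/2.$$

Hence

$$\pi_2(u)\le\theta\,\pi_2(TA)+\|T\|\,\|S-\theta A\|_{HS}\le1+(1-\theta/4)\,\pi_2(u),$$

so that $\pi_2(u)\le8L^2$. By homogeneity and approximation,

$$\Big(\sum\|y_i\|^2\Big)^{1/2}\le8L^2\Big\|\sum g_iy_i\Big\|_2\qquad\text{for all }y_i\in E_1.\tag{9}$$

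By (8), (9), and (F3), $E_1$ is isomorphic to a Hilbert space. Since $E_1$ has finite codimension, so is $E$.

**Part 5. The Case in Which $E$ Is Not B-Convex.** Let $N\subset E$ be closed and finite-codimensional. Choose $V:\ell_1^n\to E$, with $\|V\|\le1$, such that the image of its unit ball in $E/N$ contains the ball of radius $1/2$. Then

$$F(x):=\{\mu\in\ell_1^n:\ V\mu-x\in N\}$$

is a finite-rank process of norm at most 2. By (b), it has an $L$-Lipschitz selection $s$, with $L$ independent of $N$.

Let $Tx$ be the value of a translation-invariant mean on the bounded function $z\mapsto s(z+x)-s(z)$. Then $T$ is additive and $\|Tx\|\le L\|x\|$, so $T$ is linear. Moreover, $VTx-x\in N$. Thus $T^*V^*$ is the identity on $N^\perp$.

It follows that $E^*$ is injective. Indeed, let $R$ be an operator into $E^*$ defined on a subspace of some Banach space. Extend $V^*R$, which takes values in $\ell_\infty^n$, by the Hahn–Banach theorem, and compose the extension with $T^*$. The result has norm at most $L\|R\|$ and agrees with $R$ on $R^{-1}(N^\perp)$. A pointwise weak* cluster point of these operators, as $N$ decreases, extends $R$.

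By (F7), $E=E_0\oplus Y$ with $Y$ isomorphic to $\ell_1$. The hypothesis of the theorem now forces $E$ to be separable. Hence there is a bounded linear surjection $Q:Y\to E_0$.

This surjection has a Lipschitz right inverse. Under (i), split over the closed subspaces $\{Qy+y:y\in Y\}$ and $Y$. Under (iii), select from the process $x_0+y\mapsto Q^{-1}(x_0)$. By (F8), $E_0$ is isomorphic to a complemented subspace of $\ell_1$. The same is then true of $E$, and (F7) shows that $E$ is isomorphic to $\ell_1$. □

We can now answer the stability question raised after Theorem 1.1.

**Corollary 2.1.** Suppose that $X$ is a reflexive Banach space.

(i) Let $X$ be isomorphic to a Hilbert space, and let $\bar x\in C$ satisfy
$$0\in\operatorname{int}\Big[\partial f(\bar x)+\sum_{i=1}^mN_{C_i}(\bar x)\Big].$$
Then there is a Lipschitz map $v\mapsto y(v)$, defined near $0\in X^*$, such that $y(v)$ solves (OP3) for $f-v$.

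(ii) Let $X$ not be isomorphic to a Hilbert space. Then every space $\tilde X$ isomorphic to $X\times X$ contains closed convex cones $C_1,C_2$ with
$$C_1\cap C_2=\{0\},\qquad N_{C_1}(0)+N_{C_2}(0)=\tilde X^*,$$
and with the following property. For the objective $\frac12\|\cdot\|^2-v$, problem (OP3) is solvable for every $v\in\tilde X^*$, but no choice of solutions is Lipschitz on any nonempty open set.

In particular, cones as in (ii) exist in $\ell_p$ and in $L_p[0,1]$ for $1<p<\infty$, $p\ne2$.

**Proof.** (i) Put

$$\Phi(v):=\Big\{y:\ y_i\in N_{C_i}(\bar x)\text{ for each }i,\ \ v-\sum y_i\in\partial f(\bar x)\Big\}.$$

Each $y\in\Phi(v)$ has dual value $f(\bar x)-\langle\bar x,v\rangle$, so it solves (OP3) for $f-v$ by weak duality. The graph of $\Phi$ is closed and convex. By the Robinson–Ursescu theorem, it has a bounded closed convex subset $D$ whose projection to $X^*$ is a neighborhood of $0$. Hence

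$$v\mapsto\{(y,\tau):\ \tau\ge0,\ (v,y)\in\tau D\}$$

is a process. By Part 1, it has a Lipschitz selection $(s,\tau)$ vanishing at $0$. Fix $y_0\in\Phi(0)$. For small $v$, we have $\tau(v)\le1$, and then $s(v)+(1-\tau(v))y_0\in\Phi(v)$.

(ii) Theorem 2.1, applied to $X^*$, gives closed convex cones $K_1,K_2$ with sum $\tilde X^*$ and with no Lipschitz splitting. Let $C_i$ be their polars. Then $C_1\cap C_2=\{0\}$ and $N_{C_i}(0)=K_i$, and the dual solutions are given by (2).

Suppose that a selection $s$ of $\Sigma$ is Lipschitz on a closed ball with center $v_0$ and radius $r>0$. Fix $y_0\in\Sigma(-v_0)$. The map $v\mapsto s(v_0+v)+y_0$ is a bounded Lipschitz selection on the sphere $\|v\|=r$. Its positively homogeneous extension is a Lipschitz splitting, a contradiction. □

The cones produced by Theorem 2.1 need not be opposite to each other, and we do not classify the spaces for that special case. A direct construction does, however, settle the problem of Ref. 7.

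**Theorem 2.2.** The space $E=\ell_2\times\ell_1$ contains a closed pointed convex cone $K$ with $K-K=E$ for which there are no Lipschitz maps $k_\pm:E\to K$ satisfying $z=k_+(z)-k_-(z)$ for all $z$.

**Proof.** Let $(\theta_j)$ be dense in the unit sphere of $\ell_2$. Then $Q\mu:=\sum\mu_j\theta_j$ maps $\ell_1$ onto $\ell_2$. Put

$$K:=\{(Q\mu,a):\ \mu,a\in\ell_1,\ |\mu_j|\le a_j\text{ for all }j\}.$$

This is a pointed convex cone. It is closed, because a sequence dominated coordinatewise by a convergent sequence in $\ell_1$ is relatively compact. Writing $\mu^\sharp:=(|\mu_j|)_j$, we have

$$(Q\mu,\nu)=(Q\mu,\mu^\sharp+\nu^+)-(0,\mu^\sharp+\nu^-),$$

so $K-K=E$.

Suppose that $k_\pm$ exist. The points $k_\pm(x,0)$ have the same second component $a(x)\ge0$, and $a:\ell_2\to\ell_1$ is Lipschitz, say with constant $L$. Each $x$ equals $Q\mu$ for some $\mu$ with $|\mu_j|\le2a_j(x)$. Hence

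$$|x|^2\le2\sum_ja_j(x)\,|\langle x,\theta_j\rangle|.\tag{10}$$

Restrict $a$ to $\mathbb R^n\subset\ell_2$. The inequality $|t|\le1+t\tanh t$ and Gaussian integration by parts give

$$\mathbb E\big[a_j(G)\,|\langle G,\theta_j\rangle|\big]\le2\,\mathbb Ea_j(G)+\mathbb E|\nabla a_j(G)| .$$

Now $\sum_j\mathbb Ea_j(G)\le\|a(0)\|+L\sqrt n$. Moreover, for almost every $x\in\mathbb R^n$,

$$\sum_j|\nabla a_j(x)|=\sqrt{\pi/2}\;\mathbb E\sum_j|\langle\nabla a_j(x),G\rangle|\le\sqrt{\pi/2}\,L\sqrt n .$$

Taking expectations in (10) at $x=G$ yields $n\le4\|a(0)\|+7L\sqrt n$, which is false for large $n$. □
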